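Claude

*Autonomous unpublished manuscript*

*Article*

# Sharp Duality Gaps and Exact Duals for Constrained Markov Decision Processes with Nested Spectral Risk

**Abstract:** We study discounted Borel Markov decision processes with a nested spectral risk objective and expectation constraints. We assume bounded data and Slater's condition, allow history-dependent randomized policies, and include action randomization in the risk. Ordinary Lagrangian strong duality has been claimed for this model. We show that it can fail for every spectral risk measure other than the mean, and we replace it with a hierarchy of duals that is exact in the limit. For conditional value-at-risk with tail probability $\alpha$ and discount factor $\gamma$, the worst gap at level $n$ is exactly $\gamma^n(1-\alpha)/(1-\alpha\gamma)$, and exactly $\gamma^n(1-\alpha)$ with one constraint. If the first transition is atomless, level one is exact for every spectrum and any number of constraints. A clipped Lagrangian also has zero gap. For bounded spectra, we determine the worst-case order of its least exact multiplier as the Slater margin vanishes.

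**Keywords:** constrained reinforcement learning; nested risk; spectral risk; duality gap; exact penalty

**MSC:** 90C40; 90C46; 91B06

## 1. Introduction

A planner allocating disaster relief must respect budgets while guarding against poor outcomes. A natural model is a Markov decision process (MDP) with expectation constraints and a nested risk objective [1–3]. Reinforcement learning methods usually handle constraints through Lagrange multipliers. For risk-neutral objectives, this is justified by strong duality [4,5]. For nested risk, Ahmadi et al. [6] obtained a one-sided Lagrangian bound. Ahmad et al. [1, Theorem 1] asserted strong duality under boundedness, Slater's condition and regularity conditions intended to cover conditional value-at-risk (CVaR).

Neighboring models are known to have positive gaps. Kalogerias and Pougkakiotis [7] give a static mean–CVaR example, alongside strong duality theorems for risks of conditionally averaged payoffs. Ma et al. [8] give an example for robust constrained MDPs.

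A standard remedy is to fix the threshold in the variational formula for CVaR [9] and optimize it in an outer problem. This has been developed for static spectral risk [10–12]. The closest result to ours is the parameterized strong duality of Lee et al. [13], for risks of the one-period reward under the occupation measure. In all these models, fixing the thresholds leaves an expectation, possibly on an augmented state space. A nested objective remains nonlinear after its thresholds are fixed, so that reduction does not apply.

### Research Contributions

We determine what holds in place of Theorem 1 of [1]. The results assume bounded data and Slater's condition and allow history-dependent policies. They need no compactness, continuity or convexity of the model.

- We construct duals that fix the thresholds in the first $n$ periods and converge to the primal value. Our gap bounds are optimal for CVaR at every level.
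- With one constraint, we find the exact worst-case gap of the ordinary dual for every spectrum. It does not depend on the discount factor.
- With an atomless first transition, we prove that level one is exact. For nested CVaR, one outer scalar then closes the gap.
- We prove zero gap for a clipped Lagrangian. For a spectrum with finite supremum $L$, we find the optimal order of its multiplier, which changes at $\gamma L=1$.

We use Kuhn's construction for mixing policies [14] and the purification theorem of Dvoretzky, Wald and Wolfowitz [15]. The link between concave recursive utilities and late resolution of uncertainty goes back to Kreps and Porteus [16].

Section 2 fixes notation. Section 3 treats the hierarchy, and Section 4 the clipped Lagrangian. Section 5 gives the examples that prove sharpness. Sections 6 and 7 discuss the results and conclude.

## 2. Preliminaries

### 2.1. State and Action Spaces

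The state and action spaces are standard Borel. The set of admissible state–action pairs is Borel and contains the graph of a Borel map. The transition kernel is $Q$, and the initial state $s_1$ is fixed. A random initial state is modeled by an extra first period with a single action. We call the first transition *atomless* if $Q(\cdot\mid s_1,a)$ has no atoms for every admissible $a$.

### 2.2. Policy Space

A policy $\pi\in\mathcal P$ is a sequence of Borel kernels $\pi_t(\cdot\mid h_t)$ on admissible actions, where $h_t=(s_1,a_1,\dots,s_t)$. A *lottery* is a finite family of policies $\pi^k$ with probabilities $p_k$.

### 2.3. Reward, Constraint Functions and Discount Factor

The reward $g_0$ and costs $g_1,\dots,g_m$ are bounded Borel functions of $(s,a)$. We normalize them so that $0\le g_0\le1$ and $|g_i|\le1$. The discount factor is $\gamma\in(0,1)$, and we write $r_t=(1-\gamma)g_0(s_t,a_t)$. A finite horizon $T$ is modeled by entering, after period $T$, an absorbing state with zero reward and costs.

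### 2.4. Spectral Risk Measures

A spectrum is a nonincreasing probability density $\varphi$ on $(0,1)$. Put $w(q)=\int_0^q\varphi$, extended by $w(q)=1$ for $q>1$. For a reward $X\in[0,1]$ with distribution function $F_X$,

$$\rho(X)=\int_0^1\varphi(q)F_X^{-1}(q)\,dq=\int_0^1\big(1-w(F_X(x))\big)\,dx. \tag{1}$$

The first integral defines $\rho$ for every bounded $X$. We also apply $\rho$ directly to laws. Set

$$\kappa=\max_{0\le q\le1}\big(w(q)-q\big),\qquad \Delta=\frac{\kappa}{1-\gamma(1-\kappa)},\qquad L=\varphi(0+)\in[1,\infty].$$

Then $\kappa=0$ exactly when $\rho$ is the mean. For $\mathrm{CVaR}_\alpha$, we have $w(q)=\min(1,q/\alpha)$, $\kappa=1-\alpha$ and $L=1/\alpha$.

The functional $\rho$ is monotone, commutes with adding constants, and is concave in the random variable. By (1) and Jensen's inequality, it is *convex in the law*, also for integral mixtures. For $X,Y\in[0,1]$, formula (1) further gives

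$$0\le \mathbb EX-\rho(X)\le\kappa b\qquad\text{if }X\le b\le 1, \tag{2}$$

$$|\rho(X)-\rho(Y)|\le w\Big(\int_0^1|F_X-F_Y|\,dx\Big). \tag{3}$$

Inequality (3) uses subadditivity and concavity of $w$. Its integral is at most $\mathbb E|X-Y|$. It also shows that replacing a fraction $\varepsilon$ of a law changes $\rho$ by at most $w(\varepsilon)$.

Fix a family $\mathcal U$ of concave, nondecreasing, Lipschitz functions on $\mathbb R$ such that

$$\rho(X)=\sup_{u\in\mathcal U}\mathbb E\,u(X)\qquad\text{for all }X\in[0,1]. \tag{4}$$

For CVaR we always take the functions $u_\eta(x)=\eta-(\eta-x)_+/\alpha$ with $\eta\in[0,1]$ [9]. In general, $\rho=\int_{(0,1]}\mathrm{CVaR}_\alpha\,\nu(d\alpha)$ for a probability measure $\nu$ [17]. One may then take

$$u(x)=\int_{[\alpha_0,1]}\Big(\eta(\alpha)-\frac{(\eta(\alpha)-x)_+}{\alpha}\Big)\nu(d\alpha),$$

where $\alpha_0>0$ and $\eta$ is Borel with values in $[0,1]$.

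### 2.5. Reference Equations

The nested values of a policy are defined by

$$X_t^\pi=r_t+\gamma v_{t+1}^\pi(h_{t+1}),\qquad v_t^\pi(h_t)=\rho^\pi(X_t^\pi\mid h_t),\qquad M(\pi)=v_1^\pi(s_1). \tag{5}$$

As in [1], the conditional risk covers both the random action $a_t$ and the next state. By contraction, (5) has a unique $[0,1]$-valued Borel solution. For $i=0,\dots,m$, define

$$V_{i,t}^\pi(h_t)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{j\ge t}\gamma^{j-t}g_i(s_j,a_j)\,\Big|\,h_t\Big],\qquad V_i(\pi)=V_{i,1}^\pi(s_1).$$

We write $V=(V_1,\dots,V_m)$.

## 3. Nested-Risk Markov Decision Processes with Cumulative Constraints

The primal problem, called "Problem 1", is

$$P^*=\sup\{M(\pi):\ \pi\in\mathcal P,\ V(\pi)\le0\}.$$

**Assumption 1.** *There are $\pi^\circ\in\mathcal P$ and $\delta>0$ with $V_i(\pi^\circ)\le-\delta$ for $i=1,\dots,m$.*

### Duality for "Problem 1"

A *rule* $\mathbf u$ of depth $n$ assigns a function $u_t(h_t;\cdot)\in\mathcal U$ to each history $h_t$ with $t\le n$. The assignment must be Borel and use finitely many members of $\mathcal U$. Define

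$$y_{n+1}^\pi=v_{n+1}^\pi,\qquad y_t^\pi(h_t)=\mathbb E^\pi\big[u_t(h_t;r_t+\gamma y_{t+1}^\pi)\mid h_t\big],\qquad M_{\mathbf u}(\pi)=y_1^\pi(s_1).$$

Level $n$ of "Dual 1" is

$$D_n=\sup_{\mathbf u\text{ of depth }n}\ \min_{\lambda\in\mathbb R^m_+}\ \sup_{\pi\in\mathcal P}\big[M_{\mathbf u}(\pi)-\lambda\cdot V(\pi)\big].$$

Thus $D_0$ is the ordinary dual value considered in [1], up to the sign convention for $\lambda$. At every level, the minimization is a convex problem in $m$ variables.

Call a lottery *feasible* if $\sum_kp_kV(\pi^k)\le0$.

**Proposition 1.** *Under Assumption 1, the minimum over $\lambda$ is attained, and*

$$D_n=\sup_{\mathbf u}\ \sup_{\text{feasible lotteries}}\ \sum_kp_kM_{\mathbf u}(\pi^k). \tag{6}$$

**Proof.** For fixed $\mathbf u$, take the convex hull of the bounded set $\{(M_{\mathbf u}(\pi),V(\pi)):\pi\in\mathcal P\}$. Maximize its first coordinate subject to the others being nonpositive. This convex program satisfies Slater's condition, so it has zero gap and an optimal multiplier [18, Section 8.6]. □

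**Theorem 1.** *Under Assumption 1, $D_0\ge D_1\ge\dots\ge P^*$, and the following hold for every $n\ge0$.*

*(a) $D_n-P^*\le\gamma^n\Delta$. For a finite horizon $T$, also $D_T=P^*$.*

*(b) If $m=1$, then $D_n-P^*\le\gamma^n\kappa$.*

*(c) If the first transition is atomless, then $D_1=P^*$ and $D_0-P^*\le\kappa$, for every $m$.*

*(d) For CVaR and all $\alpha,\gamma,n$, the bounds in (a) and (b) equal the supremum of $D_n-P^*$ over the respective instances. For every spectrum, the bound $D_0-P^*\le\kappa$ is attained in both (b) and (c).*

The main step converts a lottery into a single policy without loss during the periods in which the rule is fixed. Part (d) is proved in Section 5.

**Proof of (a)–(c).**

#### Recovering the Objective

By (4) and backward induction, $y_t^\pi\le v_t^\pi$. For the same reason, extending a rule by one period cannot increase $M_{\mathbf u}$. Hence $D_{n+1}\le D_n$.

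Next, for fixed $\pi$ and $n$, we show by backward induction that a rule can make $\sup_{h_t}(v_t^\pi-y_t^\pi)$ arbitrarily small. The laws on $[0,1]$ form a compact space under the metric $\int|F-G|$. Both $\rho$ and $\mathbb Eu$ are continuous in this metric. So for each $\varepsilon>0$, a finite set $\mathcal U_\varepsilon\subset\mathcal U$ attains (4) within $\varepsilon$ for every law.

Let $K\ge1$ be a common Lipschitz constant for $\mathcal U_\varepsilon$. Choose the later part of the rule so that $v_{t+1}^\pi-y_{t+1}^\pi\le\varepsilon/K$. Let $u_t(h_t;\cdot)$ be the first maximizer of $\mathbb E^\pi[u(X_t^\pi)\mid h_t]$ in $\mathcal U_\varepsilon$. Then $v_t^\pi-y_t^\pi\le2\varepsilon$.

It follows that $\sup_{\mathbf u}M_{\mathbf u}(\pi)=M(\pi)$, and (6) gives $D_n\ge P^*$.

#### Mixing Policies

Given a lottery, define its *mixture* $\pi$ recursively by

$$\beta_1^k=p_k,\qquad \pi_t(\cdot\mid h_t)=\sum_k\beta_t^k(h_t)\,\pi_t^k(\cdot\mid h_t).$$

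Here $\beta_{t+1}^k(h_t,a,s')$ is the density at $a$ of $\beta_t^k\pi_t^k(\cdot\mid h_t)$ with respect to $\pi_t(\cdot\mid h_t)$. On standard Borel spaces, these densities can be chosen jointly Borel, nonnegative and summing to one. For bounded Borel $f_k$, the definition gives

$$\mathbb E^\pi\Big[\sum_k\beta_{t+1}^kf_k(h_{t+1})\,\Big|\,h_t\Big]=\sum_k\beta_t^k\,\mathbb E^{\pi^k}[f_k(h_{t+1})\mid h_t]. \tag{7}$$

Therefore $\sum_k\beta_t^kV_{i,t}^{\pi^k}$ solves the linear evaluation equation of $\pi$. That equation has a unique bounded solution, so

$$V_{i,t}^\pi=\sum_k\beta_t^kV_{i,t}^{\pi^k},\qquad i=0,\dots,m. \tag{8}$$

In particular, the mixture of a feasible lottery is a feasible policy.

#### Concavity for a Fixed Rule

Fix a rule of depth $n$ and a feasible lottery with mixture $\pi$. Put $\bar y_t=\sum_k\beta_t^ky_t^{\pi^k}$. By (7) and concavity of $u_t$,

$$\bar y_t=\mathbb E^\pi\Big[\sum_k\beta_{t+1}^k\,u_t(h_t;r_t+\gamma y_{t+1}^{\pi^k})\,\Big|\,h_t\Big]\le\mathbb E^\pi\big[u_t(h_t;r_t+\gamma\bar y_{t+1})\mid h_t\big].$$

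Define $[0,1]$-valued functions by

$$z_{n+1}=\bar y_{n+1}=\sum_k\beta_{n+1}^kv_{n+1}^{\pi^k},\qquad z_t=\rho^\pi(r_t+\gamma z_{t+1}\mid h_t).$$

Monotonicity of $u_t$ and (4) give $\bar y_t\le z_t$ by backward induction.

Suppose that $\pi'$ agrees with $\pi$ in the first $n$ periods, and that $v_{n+1}^{\pi'}\ge z_{n+1}-e$ almost surely for a constant $e$. Since $\rho$ is monotone and commutes with constants,

$$M(\pi')\ge z_1-\gamma^ne\ge\sum_kp_kM_{\mathbf u}(\pi^k)-\gamma^ne. \tag{9}$$

It remains to choose a feasible continuation with small $e$.

#### Continuation after Period $n$

Every policy $\sigma$ satisfies

$$0\le V_{0,t}^\sigma-v_t^\sigma\le\Delta. \tag{10}$$

The first inequality follows from $\rho\le\mathbb E$ and contraction. For the second, let $d\le1$ be the supremum of the difference over all periods and histories. Put $Y=r_t+\gamma V_{0,t+1}^\sigma$. Then $X_t^\sigma\ge(Y-\gamma d)_+$, and the latter variable lies in $[0,1-\gamma d]$. By (2),

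$$v_t^\sigma\ge V_{0,t}^\sigma-\gamma d-\kappa(1-\gamma d).$$

Thus $d\le\kappa+\gamma(1-\kappa)d$, which proves (10).

Combining (8) and (10), we obtain

$$v_{n+1}^\pi\ge\sum_k\beta_{n+1}^kV_{0,n+1}^{\pi^k}-\Delta\ge z_{n+1}-\Delta.$$

Take $\pi'=\pi$ and $e=\Delta$ in (9), and apply (6). This proves the bound in (a). If $n=T$, all continuation values vanish almost surely, so $e=0$ is allowed.

For $m=1$, apply Lemma A1(i) of Appendix A with parameter $h_{n+1}$. Use the continuations of the $\pi^k$ and the weights $\beta_{n+1}^k$. For every $j$, the lemma supplies a continuation with $e=\kappa+\gamma^j$. By (8), its cost is almost surely at most $V_{1,n+1}^\pi$, so the resulting policy is feasible. Letting $j\to\infty$ in (9) proves (b).

#### Atomless First Transition

We use the following theorem [15]. Let $\mu$ be an atomless probability measure, let finitely many measurable $\beta^k\ge0$ sum to one, and let $f_k$ be integrable functions into a Euclidean space. Then some measurable partition $(B_k)$ satisfies $\int_{B_k}f_k\,d\mu=\int\beta^kf_k\,d\mu$ for every $k$.

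Fix $u\in\mathcal U$ and a feasible lottery with mixture $\pi$. The law $\mu$ of $h_2$ under $\pi$ is atomless. Apply the theorem with $\beta^k=\beta_2^k$ and

$$f_k=\Big(u(X_1^{\pi^k}),\ \big((1-\gamma)g_i(s_1,a_1)+\gamma V_{i,2}^{\pi^k}\big)_{i=1}^m\Big).$$

Let $\pi'$ use $\pi_1$ in period one and then follow $\pi^k$ when $h_2\in B_k$. By (7) and (4),

$$V(\pi')=\sum_kp_kV(\pi^k)\le0,\qquad M(\pi')\ge M_u(\pi')=\sum_kp_kM_u(\pi^k).$$

Hence $D_1=P^*$. Write $\mathcal L_\sigma$ for the law of $X_1^\sigma$ under $\sigma$. Interchanging the two suprema in (6) now gives

$$P^*=\sup_{\text{feasible lotteries}}\rho\Big(\sum_kp_k\mathcal L_{\pi^k}\Big). \tag{11}$$

By (2), the quantity being maximized is at least $\sum_kp_kM(\pi^k)-\kappa$. Thus $P^*\ge D_0-\kappa$. □

**Note:** For nested CVaR with an atomless first transition, part (c) reads

$$P^*=\sup_{\eta\in[0,1]}\ \min_{\lambda\ge0}\ \sup_{\pi\in\mathcal P}\Big\{\eta-\frac1\alpha\mathbb E^\pi(\eta-X_1^\pi)_+-\lambda\cdot V(\pi)\Big\}.$$

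Moving $\eta$ inside the minimum gives $D_0$. The whole gap therefore comes from one scalar, whatever the horizon and the number of constraints.

## 4. Clipped Lagrangian-Based Constraint Handling

### 4.1. Surrogate Objective

Let $\xi(\pi)=\max_{1\le i\le m}V_i(\pi)_+$ be the largest constraint violation. "Dual 2" is

$$\inf_{\Lambda\ge0}\ \sup_{\pi\in\mathcal P}\big[M(\pi)-\Lambda\,\xi(\pi)\big].$$

A multiplier $\Lambda$ is *exact* if the inner supremum equals $P^*$. The relation between exact penalties and growth of the optimal value under perturbation is classical [19]. Our task is to bound that growth for nested risk.

### 4.2. Theoretical Results for Exactness

For fixed $\gamma$ and $\varphi$, let $\Lambda(\delta)$ be the supremum of the least exact multiplier over all instances that satisfy Assumption 1 with margin $\delta$. The number of constraints is unrestricted.

**Theorem 2.** *Under Assumption 1, the following hold.*

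*(a) For every spectrum, the value of "Dual 2" is $P^*$.*

*(b) If $m=1$ or the first transition is atomless, every policy satisfies*

$$M(\pi)\le P^*+w\Big(\frac{\xi(\pi)}{\xi(\pi)+\delta}\Big). \tag{12}$$

*If also $L<\infty$, then $L/\delta$ is exact, and the coefficient $L$ cannot be lowered.*

*(c) If $L<\infty$, every instance has an exact multiplier. As $\delta\to0$, with constants depending only on $\gamma$ and $L$,*

$$\Lambda(\delta)\asymp\begin{cases}\delta^{-1},&\gamma L<1,\\ \delta^{-1}\log(1/\delta),&\gamma L=1,\\ \delta^{-\log L/\log(1/\gamma)},&\gamma L>1.\end{cases}$$

**Proof of the upper bounds.** Fix $\pi$ with $\xi=\xi(\pi)>0$.

For (b), put $\varepsilon=\xi/(\xi+\delta)$. The lottery with weights $1-\varepsilon$ on $\pi$ and $\varepsilon$ on $\pi^\circ$ is feasible. In the atomless case, (12) follows from (11) and (3). For $m=1$, it follows from Lemma A1(ii) as $j\to\infty$. Exactness of $L/\delta$ follows from $w(q)\le Lq$.

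For the general case, put

$$N=\Big\lceil\frac{\log(4/\delta)}{\log(1/\gamma)}\Big\rceil,\qquad\varepsilon=\frac{2\xi}{2\xi+\delta}.$$

Let $\tau$ use the kernels of $\pi^\circ$ in periods $1,\dots,N$ and those of $\pi$ afterwards. Then $V_i(\tau)\le-\delta+2\gamma^N\le-\delta/2$ for $i\ge1$. The mixture $\pi'$ of $\pi$ and $\tau$, with weights $1-\varepsilon$ and $\varepsilon$, is therefore feasible.

Let $\beta_t$ be the weight of $\tau$ in this mixture. By (7), $\mathbb E^{\pi'}\beta_t=\varepsilon$. Put $d_t=|v_t^{\pi'}-v_t^\pi|$. Since the two policies agree after period $N$, we have $d_{N+1}=0$.

To compare their values at $h_t$, first replace $X_t^{\pi'}$ by $X_t^\pi$, and then replace the action kernel $\pi'_t$ by $\pi_t$. Inequality (3) gives

$$d_t\le w\big(\beta_t+\gamma\,\mathbb E^{\pi'}[d_{t+1}\mid h_t]\big).$$

By Jensen's inequality,

$$\mathbb E^{\pi'}d_t\le w\big(\mathbb E^{\pi'}\beta_t+\gamma\,\mathbb E^{\pi'}d_{t+1}\big). \tag{13}$$

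Define $\omega_0=0$ and $\omega_{j+1}(x)=w(x+\gamma\omega_j(x))$. Iterating (13) yields

$$M(\pi)\le P^*+\omega_N(2\xi/\delta). \tag{14}$$

The function $\omega_N$ is continuous, nondecreasing and zero at zero. Policies with $\xi\ge1/\Lambda$ have penalized value at most $0\le P^*$. All others have penalized value at most $P^*+\omega_N(2/(\Lambda\delta))$. Letting $\Lambda\to\infty$ proves (a), since feasible policies give the reverse inequality.

If $L<\infty$, then $\omega_N(x)\le xL\sum_{t=0}^{N-1}(\gamma L)^t$. By (14), the multiplier

$$\frac{2L}{\delta}\sum_{t=0}^{N-1}(\gamma L)^t \tag{15}$$

is exact. Since $\gamma^N\asymp\delta$, it has the three orders stated in (c). The lower bounds are proved in Section 5. □

**Note:** Suppose $\Lambda>0$ is exact and $\pi$ maximizes $M-2\Lambda\xi$ within $\epsilon$. Then

$$P^*-\epsilon\le M(\pi)-2\Lambda\xi(\pi)\le P^*-\Lambda\xi(\pi).$$

Hence $M(\pi)\ge P^*-\epsilon$ and $\xi(\pi)\le\epsilon/\Lambda$.

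## 5. Worked Example

One family of MDPs proves all the sharpness claims. Fix $N\ge1$, $q\in(0,1)$ and $0<b\le(1-\gamma)\gamma^{N-1}$.

The process starts at state $1$ of a chain $1,\dots,N$. There is a good absorbing state with reward $1$ and a bad absorbing state with reward $0$. At state $j$, there are two actions:

- *Exit* earns $1$ and moves to the good state.
- *Continue* earns $0$ and moves to $j+1$, or to the bad state if $j=N$.

There are $m=N$ constraints. The cost $g_j$ vanishes outside state $j$, where

$$g_j(j,a)=\frac{b}{(1-\gamma)\gamma^{j-1}}\big(q-\mathbf 1\{a=\text{continue}\}\big).$$

Each chain state is reached by only one history. A policy is thus described by its continuation probabilities $q_j$, and memory makes no difference. Put $x_0=1$ and $x_j=q_1\cdots q_j$. Let $\theta_j=(1-\gamma)\gamma^{j-1}$ for $j<N$, and $\theta_N=\gamma^{N-1}$.

The loss $\ell_j=1-v_j$ at state $j$ satisfies $\ell_j=w(q_j)(1-\gamma+\gamma\ell_{j+1})$, with $\ell_{N+1}=1$. Therefore

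$$M=1-\sum_{j=1}^N\theta_j\prod_{i\le j}w(q_i),\qquad V_j=b\,x_{j-1}(q-q_j).$$

Always continuing gives the Slater margin $b(1-q)$. By induction on $j$, a policy is feasible exactly when all $q_j\ge q$. Hence $P^*=1-\sum_j\theta_jw(q)^j$.

**Proof of Theorem 1(d).** Consider the lottery of deterministic policies that exits at state $j$ with probability $q^{j-1}(1-q)$ and never exits with probability $q^N$. Its average of $x_j$ is $q^j$. Since $V_j=b(qx_{j-1}-x_j)$, the lottery is feasible. A deterministic policy has $M=1-\sum_j\theta_jx_j$, so (6) gives

$$D_0-P^*\ge\sum_{j=1}^N\theta_j\big(w(q)^j-q^j\big). \tag{16}$$

For $N=1$, a suitable $q$ makes the right side equal to $\kappa$. Attaching an irrelevant uniform coordinate to the absorbing states makes the first transition atomless and changes none of these values.

For CVaR with $\alpha<1$, take $q=\alpha$. The right side of (16) equals $1-\alpha$ for $N=1$. As $N\to\infty$, it tends to

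$$1-\frac{(1-\gamma)\alpha}{1-\alpha\gamma}=\frac{1-\alpha}{1-\alpha\gamma}=\Delta.$$

For level $n$, put $n$ single-action states before the chain, each with reward $1$ and zero costs. From each, the process advances with probability $\alpha$ and otherwise enters the good state. This multiplies every constraint by $(\alpha\gamma)^n$. Since $w(\alpha)=1$, it multiplies every loss by $\gamma^n$.

The rule that always uses $u(x)=1-(1-x)_+/\alpha$ evaluates these $n$ periods exactly. It therefore has $M_{\mathbf u}=M$ for every policy. By (6), $D_n-P^*$ is at least $\gamma^n$ times the right side of (16). For $\alpha=1$, all the bounds are zero. □

**Proof of the lower bounds in Theorem 2.** In the original chain, take $q_j=q-\eta q^{1-j}$ with small $\eta>0$. Since $x_{j-1}\le q^{j-1}$, this policy has $\xi\le b\eta$. Since $\varphi$ is nonincreasing,

$$M-P^*\ge\sum_j\theta_jw(q)^{j-1}\big(w(q)-w(q_j)\big)\ge\eta\,\varphi(q)\sum_j\theta_j\Big(\frac{w(q)}q\Big)^{j-1}.$$

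Every exact multiplier is at least the last expression divided by $b\eta$.

Suppose $2\delta\le(1-\gamma)\gamma^{N-1}$. For $q\le1/2$, the choice $b=\delta/(1-q)$ is allowed and gives margin $\delta$. Letting $q\to0$, we obtain

$$\Lambda(\delta)\ge\frac L\delta\sum_{j=1}^N\theta_jL^{j-1}\ge\frac{(1-\gamma)L}{\delta}\sum_{t=0}^{N-1}(\gamma L)^t.$$

For $N=1$, the first bound is $L/\delta$. It comes from one-constraint instances, which can be made atomless as above, so the coefficient in (b) is optimal. For (c), take the largest permitted $N$. Then $\gamma^N\asymp\delta$, and the second bound has the same order as (15). □

## 6. Discussion

The case $N=1$ contradicts Theorem 1 of [1]. For $\mathrm{CVaR}_{0.01}$ and $q=0.01$, the primal value is $0$ and the ordinary dual value is $0.99$. The conclusion is the same for stationary policies and for the static risk of the total return. The error lies in Equations (31)–(37) of [1], where the factor $\varphi(F(\cdot))$ is held fixed while policies are mixed. The distribution function $F$ depends on the policy.

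### Methodical Contribution and Scope

Fixing the thresholds makes a nested objective concave under the mixing of policies. This is enough for duality, even though the objective is not linear in an occupation measure. The mixing generally uses memory. Two conclusions nevertheless remain valid when both primal and dual are restricted to stationary policies.

First, $D_0-P^*\le\Delta$. Disintegrating the discounted occupation measure of any policy gives a stationary policy with the same occupation measure [20, Section 6.3]. Apply this to the mixture of a feasible lottery and use (10).

Second, "Dual 2" has zero gap. By the same fact, $\pi^\circ$ may be taken stationary. Mix the occupation measures of a stationary $\pi$ and $\pi^\circ$ with $\varepsilon=\xi/(\xi+\delta)$. This gives a feasible stationary policy $\pi'=(1-\beta(s))\pi+\beta(s)\pi^\circ$ with

$$(1-\gamma)\sum_t\gamma^{t-1}\mathbb E^{\pi'}\beta(s_t)=\varepsilon.$$

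Apply (13) with rewards set to zero after any period $N$. We obtain

$$M(\pi)-M(\pi')\le\gamma^N+\omega_N\big(\varepsilon\gamma^{1-N}/(1-\gamma)\big).$$

Letting $\xi\to0$ and then $N\to\infty$ makes this bound vanish uniformly in $\pi$. The proof of Theorem 2(a) then applies.

## 7. Conclusions

Under boundedness and Slater's condition, the ordinary Lagrangian can have a positive gap for every nested spectral risk other than the mean. Over history-dependent policies, the gap is removed by the hierarchy of Theorem 1, already at level one when the first transition is atomless. It is also removed by the clipped Lagrangian of Theorem 2.

Three questions remain open. The constants in Theorem 1(a), and in Theorem 1(b) for $n\ge1$, are proved optimal only for CVaR. The sharpness proofs for Theorems 1(a) and 2(c) use a growing number of constraints, so the worst cases for a fixed $m\ge2$ are undetermined. Finally, our results concern exactness and give no running-time guarantee for the maximizations over rules and policies.

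## Appendix A

### Mixing Policies under One Constraint

Let $m=1$. In the following lemma, the initial state, policies and weights may depend in a Borel way on a parameter $z$ in a standard Borel probability space. The conclusions hold for almost every $z$, with $\pi$ Borel in $z$.

**Lemma A1.** *Let $j\ge0$ be an integer.*

*(i) For every lottery $(p_k,\sigma^k)$, some policy $\pi$ satisfies*

$$V(\pi)\le\sum_kp_kV(\sigma^k),\qquad M(\pi)\ge\sum_kp_kM(\sigma^k)-\kappa-\gamma^j.$$

*(ii) For all policies $\sigma,\tau$ and all $\varepsilon\in[0,1]$, some policy $\pi$ satisfies*

$$V(\pi)\le(1-\varepsilon)V(\sigma)+\varepsilon V(\tau),\qquad M(\pi)\ge M(\sigma)-w(\varepsilon)-\gamma^j.$$

**Proof.** We use the two-point decomposition familiar from Skorokhod embedding [21]. Given a probability measure $\zeta$ and a bounded Borel function $c$, the measure $\zeta$ is a mixture of laws on at most two points, each preserving the mean of $c$.

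To see this, center $c$ and use point masses on $\{c=0\}$. For $c(x)>0>c(x')$, use the law on $\{x,x'\}$ under which $c$ has mean zero. Give it mixing weight $(c(x)-c(x'))\,\zeta(dx)\zeta(dx')/\int c_+\,d\zeta$.

We argue by induction on $j$. For $j=0$, the mixture of Section 3 works, because $0\le M\le1$. Now let $j\ge1$. Write $\sigma[a]$ for the policy that first plays $a$ and then follows $\sigma$.

*Part (i).* Give $(k,a)$ the law $p_k\sigma_1^k(da)$. The mean of $V(\sigma^k[a])$ is $\sum_kp_kV(\sigma^k)$. By convexity of $\rho$ in the law, the mean of $M(\sigma^k[a])$ is at least $\sum_kp_kM(\sigma^k)$.

The decomposition therefore gives two policies $\sigma^k[a]$ and $\sigma^{k'}[a']$, with weights $q$ and $1-q$. Their average cost equals that of the lottery, and their average value is at least that of the lottery.

If $a\ne a'$, play these actions with probabilities $q$ and $1-q$, and then follow the corresponding policy. The law of $X_1$ is the mixture of the two laws. By (2), the value is at least the average value minus $\kappa$.

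If $a=a'$, play $a$ and apply the induction hypothesis to the two continuations at each next state. The cost bound is preserved, and almost surely

$$X_1^\pi\ge qX_1^{\sigma^k[a]}+(1-q)X_1^{\sigma^{k'}[a]}-\gamma(\kappa+\gamma^{j-1}).$$

Concavity of $\rho$ in the random variable proves the value bound.

*Part (ii).* If $V(\sigma)\le V(\tau)$ or $\varepsilon=0$, take $\sigma$. If $\varepsilon=1$, take $\tau$. Otherwise put $c_0=V(\tau)$ and $y=(1-\varepsilon)V(\sigma)+\varepsilon c_0>c_0$. Choose $a_0$ with $V(\tau[a_0])\le c_0$.

For $x\ge y$, define

$$f(x)=\frac{x-y}{x-c_0}\in[0,1).$$

This function is concave. It satisfies $f(V(\sigma))=\varepsilon$ and $(1-f(x))x+f(x)c_0=y$.

For two actions $a,a'$, let $\sigma^{(q)}$ play them with probabilities $q$ and $1-q$ and then follow $\sigma$. By the decomposition and convexity in the law, we can choose $a,a',q_*$ so that

$$V(\sigma^{(q_*)})=V(\sigma),\qquad M(\sigma^{(q_*)})\ge M(\sigma).$$

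The set $I=\{q\in[0,1]:V(\sigma^{(q)})\ge y\}$ is a compact interval containing $q_*$. On $I$, the function

$$G(q)=M(\sigma^{(q)})-w\big(f(V(\sigma^{(q)}))\big)$$

is convex. Indeed, its first term is convex, $V(\sigma^{(q)})$ is affine, and $w\circ f$ is concave. Some endpoint $q$ of $I$ therefore has $G(q)\ge M(\sigma)-w(\varepsilon)$.

If $V(\sigma^{(q)})=y$, take $\sigma^{(q)}$. Otherwise $q\in\{0,1\}$, so $\sigma^{(q)}=\sigma[\hat a]$ for a single action $\hat a$. With $\varepsilon'=f(V(\sigma[\hat a]))$, we have

$$M(\sigma[\hat a])-w(\varepsilon')\ge M(\sigma)-w(\varepsilon),\qquad(1-\varepsilon')V(\sigma[\hat a])+\varepsilon'V(\tau[a_0])\le y.$$

If $\hat a\ne a_0$, choose between $\sigma[\hat a]$ and $\tau[a_0]$ through the first action, with probabilities $1-\varepsilon'$ and $\varepsilon'$. By (3), the loss relative to $\sigma[\hat a]$ is at most $w(\varepsilon')$.

If $\hat a=a_0$, play this action and apply the induction hypothesis at each next state with weight $\varepsilon'$. The loss relative to $\sigma[\hat a]$ is at most $\gamma(w(\varepsilon')+\gamma^{j-1})$. Both cases give the required cost and value.

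*Measurability.* Each step chooses finitely many indices, admissible actions and weights. They satisfy conditions that are jointly Borel in the choices and $z$, and valid choices exist for every $z$. By the Jankov–von Neumann theorem [22, Proposition 7.49], a Borel relation with nonempty sections has a universally measurable selector. This selector agrees with a Borel map outside a Borel null set, on which we use any fixed policy. When the induction hypothesis is invoked after action $a(z)$, the new parameter is $(z,s')$, with $s'$ drawn from $Q(\cdot\mid s_1(z),a(z))$. Its exceptional null set leaves the law of $X_1$ and the expected cost unchanged for almost every $z$. □
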